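# Sharp Change of Measure Inequalities from Means and Covariances, with Applications to Sequential Data and Robust Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the sharp Hammersley–Chapman–Robbins inequality for every $f$-divergence in every dimension. That is, we compute the least value of $D_f(Q\|P)$ allowed by the means and covariance matrices of a $d$-dimensional statistic under $P$ and $Q$. The answer depends on $f$ only through its operator convex minorants. We then characterize the divergences for which one canonical pair of distributions on $d+1$ points is extremal. For $d=1$ this solves an open problem of Nishiyama. For sequences with prescribed conditional moments, products of canonical pairs are extremal exactly when $f$ is matrix convex of order $d+1$. As applications, we obtain a Blackwell-type theorem for the less noisy order and an explicit test that attains the optimal error exponents between two moment classes.

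## 1 Introduction

A change of measure inequality limits how far the expectation of a function $\phi$ can move when a distribution $P$ is replaced by a distribution $Q$. Ohnishi and Honorio [23] studied such inequalities systematically for $f$-divergences. When the whole law of $\phi$ under $P$ is known, convex duality gives the optimal inequality [1, 25]. Often only two moments are known. The classical tool is then the Hammersley–Chapman–Robbins (HCR) inequality [7, 9],
$$\chi^2(Q\|P)\ \ge\ \frac{(\mathbb E_Q[\phi]-\mathbb E_P[\phi])^2}{\mathrm{Var}_P[\phi]} .$$
In [23] it was extended to the pseudo $\alpha$-divergence, generated by $|t-1|^\alpha$, at the price of replacing the variance by a different moment. This leaves a basic question. If we keep means and variances, under both measures, what is the HCR inequality of an arbitrary $f$-divergence?

Several cases are known. For scalar $\phi$, a pair of two-point distributions is extremal for the KL-divergence [22] and the Hellinger distance [19]. Among $\alpha$-divergences this happens exactly for $\alpha\in[-1,2]$ [20], and it fails for total variation [21]. Nishiyama [19] posed the problem of determining which $f$ have this two-point property. For vector statistics, Bach [3] gave convex relaxations for general $f$, and a spectral lower bound for operator convex $f$ based on Matsumoto's maximal quantum divergence [17]. We do not claim the inequality for operator convex $f$ as new. To our knowledge, neither a formula for general $f$ nor a classification was available.

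This paper makes the following contributions.

- We show that the HCR inequalities for the mixtures of $P$ and $Q$ are the only constraints that means and covariances put on the pair $(P,Q)$ (Theorem 1).
- We compute the sharp bound for every convex $f$ and every dimension $d$. It always follows from at most $d$ such HCR inequalities (Theorem 2).
- We give a necessary and sufficient condition for a canonical $(d+1)$-point pair to be extremal (Theorem 3). This solves Nishiyama's problem. The condition holds in all dimensions if and only if $f$ is operator convex.
- We solve the same problem for dependent sequences. There the canonical pair is extremal if and only if $f$ is matrix convex of order $d+1$ (Theorem 4).
- We apply these results to the comparison of experiments and to robust hypothesis testing.

## 2 Change of Measure Inequalities

We first treat the $\chi^2$-divergences of mixtures, then arbitrary $f$-divergences, and then the classification. Table 1 lists the resulting bounds, in notation introduced below. All proofs are in Appendix A.

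**Table 1.** Sharp lower bounds on the divergence, given means and covariances in dimension $d$.

| Divergence | Sharp lower bound | Reference |
|---|---|---|
| Mixture $\chi^2_s$ | $h(s)$ | [7, 9, 18], Lemmas 1 and 2 |
| Operator convex $f$ (KL, Hellinger, $\alpha\in[-1,2]$) | $\sum_i p_if(\lambda_i)$ | [3, 19, 20, 22], Corollary 1 |
| Exactly those $f$ in Theorem 3 | $\sum_i p_if(\lambda_i)$ | Theorem 3 |
| $\alpha\ge2$ | $\frac{(1+h(0))^{\alpha-1}-1}{\alpha(\alpha-1)}$ | Proposition 1 |
| $\alpha\le-1$ | $\frac{(1+h(1))^{-\alpha}-1}{\alpha(\alpha-1)}$ | Proposition 1 |
| Total variation | $\max_s s(1-s)h(s)$ | Proposition 1; [21] for $d=1$ |
| Every convex $f$ | $\max\sum_i p_ig(\lambda_i)$ over operator convex $g\le f$ | Theorem 2 |

### 2.1 The HCR Inequality for Mixtures

**Definition 1** ($f$-divergence). Let $f:(0,\infty)\to\mathbb R$ be convex. Let $P$ and $Q$ be probability measures with densities $p$ and $q$ with respect to a measure $\nu$. Then
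$$D_f(Q\|P)=\int p\,f(q/p)\,d\nu .$$
The integrand is $p\,f(0+)$ where $q=0<p$, is $q\lim_{t\to\infty}f(t)/t$ where $p=0<q$, and is zero where $p=q=0$.

We do not require $f(1)=0$. Adding $a+bt$ to $f$ adds $a+b$ to $D_f$, and $g\le f$ implies $D_g\le D_f$.

**Definition 2** (Compatible pairs). *Moment data* in dimension $d$ is a tuple $\mathcal M=(\mu_P,\Sigma_P,\mu_Q,\Sigma_Q)$ of vectors in $\mathbb R^d$ and positive definite $d\times d$ matrices. A pair $(P,Q)$ on any measurable space is *compatible* with $\mathcal M$ if some $\mathbb R^d$-valued statistic $\phi$ satisfies
$$\mathbb E_P[\phi]=\mu_P,\quad \mathbb E_Q[\phi]=\mu_Q,\quad \mathrm{Cov}_P[\phi]\preceq\Sigma_P,\quad \mathrm{Cov}_Q[\phi]\preceq\Sigma_Q .$$
We write $\underline D_f(\mathcal M)$ for the infimum of $D_f(Q\|P)$ over all compatible pairs.

Thus $D_f(Q\|P)\ge\underline D_f(\mathcal M)$ is the best change of measure inequality that uses only $\mathcal M$. Put $\Delta=\mu_Q-\mu_P$, and for $s\in[0,1]$ define
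$$f_s(t)=\frac{(t-1)^2}{1-s+st},\qquad \chi^2_s(Q\|P)=D_{f_s}(Q\|P)=\int\frac{(q-p)^2}{(1-s)p+sq}\,d\nu,$$
$$C_s=(1-s)\Sigma_P+s\Sigma_Q+s(1-s)\Delta\Delta^\top,\qquad h(s)=\Delta^\top C_s^{-1}\Delta .$$
The endpoints $s=0$ and $s=1$ give the Pearson and Neyman divergences. The idea of applying the HCR inequality to the mixtures $(1-s)P+sQ$ comes from [18, 22].

**Lemma 1** (HCR inequality for mixtures). If $(P,Q)$ is compatible with $\mathcal M$, then for every $s\in[0,1]$ with $\chi_s^2(Q\|P)<\infty$,
$$\Delta\Delta^\top\preceq\chi^2_s(Q\|P)\,C_s. \tag{1}$$

For positive definite covariances, (1) says that $\chi^2_s(Q\|P)\ge h(s)$. Our first theorem is the converse.

**Theorem 1** (Completeness of the HCR inequalities). A pair $(P,Q)$ is compatible with $\mathcal M$ if and only if (1) holds for every $s\in(0,1)$. This statement and Lemma 1 also hold for singular covariance matrices.

Theorem 1 is close in content to Ameur's theorem [2] that, for Hilbert couples, domination of quadratic $K$-functionals yields a joint contraction. We give a direct proof.

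### 2.2 A Generalized HCR Inequality for Every $f$-divergence

Index the coordinates of $\mathbb R^{d+1}$ by $0,\dots,d$, and form the positive definite moment matrices
$$A=\begin{pmatrix}1&\mu_P^\top\\ \mu_P&\Sigma_P+\mu_P\mu_P^\top\end{pmatrix},\qquad B=\begin{pmatrix}1&\mu_Q^\top\\ \mu_Q&\Sigma_Q+\mu_Q\mu_Q^\top\end{pmatrix}.$$
Simultaneous diagonalization gives a basis $w_0,\dots,w_d$ and numbers $\lambda_i>0$ such that
$$A=\sum_i w_iw_i^\top,\qquad B=\sum_i\lambda_iw_iw_i^\top. \tag{2}$$
Let $p_i=w_{i0}^2$, the square of the zeroth coordinate of $w_i$. The *canonical pair* on $\{0,\dots,d\}$ is $P^*(i)=p_i$, $Q^*(i)=\lambda_ip_i$. It is an analogue of Matsumoto's reverse test [17]. For $d=1$ and $\Delta\ne0$, it is the pair of two-point distributions used in [19, 22].

**Lemma 2** (The canonical pair). The pair $(P^*,Q^*)$ is compatible with $\mathcal M$, and $\chi^2_s(Q^*\|P^*)=h(s)$ for all $s\in[0,1]$. Moreover,
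$$D_f(Q^*\|P^*)=\sum_ip_if(\lambda_i)=\big[A^{1/2}f(A^{-1/2}BA^{-1/2})A^{1/2}\big]_{00}. \tag{3}$$

A function $f$ is *matrix convex of order $n$* if $T\mapsto v^\top f(T)v$ is convex on real positive definite $n\times n$ matrices for every vector $v$. It is *operator convex* if this holds for all $n$. Standard examples [4] are $t\log t$, $-\log t$, $1/(t+c)$ for $c\ge0$, and $t^\alpha/(\alpha(\alpha-1))$ for $\alpha\in[-1,2]\setminus\{0,1\}$. Each $f_s$ is operator convex, being an affine function plus a positive multiple of $t^2$ or of some $1/(t+c)$.

**Theorem 2** (Sharp HCR inequality for every $f$-divergence). For every convex $f$ and all moment data $\mathcal M$ in dimension $d$,
$$\underline D_f(\mathcal M)=\max\Big\{\sum_{i=0}^dp_i\,g(\lambda_i):\ g\text{ operator convex},\ g\le f\text{ on }(0,\infty)\Big\}.$$
The maximum is attained by a function
$$g(t)=a+bt+\sum_{j=1}^dc_jf_{s_j}(t),\qquad c_j\ge0,\quad s_j\in[0,1], \tag{4}$$
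and then equals $a+b+\sum_jc_jh(s_j)$. The value $\underline D_f(\mathcal M)$ is also the infimum over finitely supported pairs on $\mathbb R^d$ that have exactly the given means and covariances.

In general this is a finite-dimensional optimization problem. It has a closed form for all $\alpha$-divergences, which are generated by $(t^\alpha-1)/(\alpha(\alpha-1))$, and for total variation. The range $\alpha\in[-1,2]$ is operator convex, so (3) gives the value. The remaining cases are as follows.

**Proposition 1** (Closed forms beyond operator convexity). The entries of Table 1 for $\alpha\ge2$ and $\alpha\le-1$ equal $\underline D_f(\mathcal M)$. For total variation,
$$\underline D_f(\mathcal M)=\max_{s\in[0,1]}s(1-s)h(s)=\frac{\kappa^2}{1+\kappa^2},\qquad \kappa=\max_{a\ne0}\frac{|a^\top\Delta|}{\sqrt{a^\top\Sigma_Pa}+\sqrt{a^\top\Sigma_Qa}} .$$

The quantity $\kappa$ is the margin of the minimax probability machine [15].

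### 2.3 When the Canonical Pair is Extremal

Call a tuple $\lambda$ of positive numbers *regular* if its entries are distinct and $f$ is differentiable at each of them. For $i\ne j$, let $L_{ij}$ be the affine function that agrees with $f$ at $\lambda_i$ and $\lambda_j$. Let $L_{ii}$ be the tangent to $f$ at $\lambda_i$. The *chord matrix* is
$$N_\lambda(t)=\big(f(t)-L_{ij}(t)\big)_{i,j}.$$

**Theorem 3** (Classification). For a convex $f$ and $d\ge1$, the following are equivalent.

1. $\underline D_f(\mathcal M)=D_f(Q^*\|P^*)$ for all moment data $\mathcal M$ in dimension $d$.
2. $N_\lambda(t)\succeq0$ for all $t>0$ and all regular $(d+1)$-tuples $\lambda$ with $\min_i\lambda_i<1<\max_i\lambda_i$.

For $d=1$ this answers the question of [19]. Two-point distributions are always extremal if and only if
$$\big(f(t)-L_{01}(t)\big)^2\le\big(f(t)-L_{00}(t)\big)\big(f(t)-L_{11}(t)\big) \tag{5}$$
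for all $t>0$ and all points of differentiability $\lambda_0<1<\lambda_1$.

**Corollary 1** (Relation to matrix convexity). Matrix convexity of order $d+1$ implies the conditions of Theorem 3, and these imply matrix convexity of order $d$. Hence the canonical pair is extremal in every dimension if and only if $f$ is operator convex.

In a fixed dimension, operator convexity is not necessary. Hansen and Tomiyama [10] proved that a $C^4$ function with $f''>0$ is matrix convex of order 2 if and only if $(f'')^{-1/3}$ is concave. Take $f(1)=f'(1)=0$ and $(f''/2)^{-1/3}=(1+t^{-k})^{-1/k}$, and let $k\to\infty$. The limit $f(t)=(t-1)^2/\min(t,1)$ is matrix convex of order 2, so it has the two-point property. It is not analytic, so it is not operator convex.

The pseudo $\alpha$-divergence of [23] has the two-point property only for $\alpha=2$. For $1\le\alpha<2$, condition (5) fails at $\lambda=(\frac12,\frac32)$ and $t=1$. For $\alpha>2$, let $\lambda_1=2$, $\lambda_0\uparrow1$ and $t=1+z$. As $z\downarrow0$, the left side of (5) is of order $z^2$ and the right side is of order $z^\alpha$.

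## 3 Application to Sequential Data

### 3.1 Sequences with Prescribed Conditional Moments

Let $\mathcal M_1,\dots,\mathcal M_n$ be moment data in dimension $d$. Let $P$ and $Q$ be laws of a sequence $(Z_1,\dots,Z_n)$ with values in standard Borel spaces. The pair is *sequentially compatible* if there are statistics $\phi_k(Z_1,\dots,Z_k)$ with the following property. Under each of $P$ and $Q$, almost surely, the conditional law of $\phi_k$ given $Z_1,\dots,Z_{k-1}$ has the mean prescribed by $\mathcal M_k$ and at most the prescribed covariance. No independence is assumed.

For a convex $f$ and $c>0$, define
$$(T_kf)(c)=\underline D_{f(c\,\cdot)}(\mathcal M_k).$$
Theorem 2 evaluates this quantity. Let $(P_k^*,Q_k^*)$ be the canonical pair of $\mathcal M_k$.

**Theorem 4** (Sharp change of measure inequality for sequences).

1. Each $T_k$ maps convex functions to convex functions. For every convex $f$, the infimum of $D_f(Q\|P)$ over sequentially compatible pairs is $(T_1\cdots T_nf)(1)$.
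2. This infimum equals
$$D_f(Q_1^*\otimes\dots\otimes Q_n^*\,\|\,P_1^*\otimes\dots\otimes P_n^*)$$
for all $n$ and all data in dimension $d$ if and only if $f$ is matrix convex of order $d+1$. The case $n=2$ already forces this condition.

### 3.2 Discussion

Theorem 4 gives each order of matrix convexity, from 2 upward, an exact statistical meaning. For scalar observations and $f\in C^4$ with $f''>0$, independent two-point variables are always the least distinguishable sequences precisely when $(f'')^{-1/3}$ is concave.

For other divergences, part 1 reduces the problem to a recursion on convex functions of one variable, whatever the dimension. Taking $f(t)=\frac12|t-1|$ gives the exact infimum of the total variation distance at every sample size.

The HCR inequality is used in [23] to bound the bias $\Delta$ of a Monte Carlo average that samples from $P$ instead of $Q$. Given two covariance bounds and a constraint $D_f(Q\|P)\le\rho$, Theorem 2 gives the optimal form of that step. Every possible bias satisfies $\underline D_f(\mathcal M)\le\rho$, and every bias with $\underline D_f(\mathcal M)<\rho$ occurs.

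## 4 Application to the Comparison of Experiments

By Blackwell's theorem [5], one pair of distributions dominates another in all $f$-divergences exactly when a Markov kernel simulates the second from the first. A weaker relation is
$$\chi^2_s(Q\|P)\ge\chi^2_s(Q'\|P')\quad\text{for all }s\in(0,1). \tag{6}$$
On finite alphabets, (6) says that the binary-input channel $(P,Q)$ is *less noisy* than $(P',Q')$ [16]. Theorem 1 identifies the corresponding notion of simulation.

**Proposition 2** (A Blackwell-type theorem for the less noisy order). Condition (6) holds if and only if there is a linear map $K:L^2(P'+Q')\to L^2(P+Q)$ such that, for all $\xi$,
$$\mathbb E_P[K\xi]=\mathbb E_{P'}[\xi],\qquad \mathrm{Var}_P[K\xi]\le\mathrm{Var}_{P'}[\xi],$$
and the same holds with $Q,Q'$ in place of $P,P'$.

Theorem 1 also implies that moment data can be realized whenever each of its one-dimensional projections can. This is special to two measures.

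**Proposition 3** (Completeness fails for three measures). There are three measures, with prescribed means and covariance bounds in $\mathbb R^2$, such that every one-dimensional projection of the data is realized by a scalar statistic, but no $\mathbb R^2$-valued statistic realizes the data.

## 5 Non-Asymptotic Error Bounds for Robust Tests

We observe $X_1,\dots,X_n\in\mathbb R^d$. Under hypothesis $\mathsf H_P$, each $X_k$ has conditional mean $\mu_P$ and conditional covariance at most $\Sigma_P$, given the past. Hypothesis $\mathsf H_Q$ is defined in the same way from $\mu_Q$ and $\Sigma_Q$. Robust testing problems of this kind are usually reduced to convex programs [8, 24]. Here the chord matrix gives the solution explicitly.

Using (2), write $(1,x)=\sum_ic_i(x)w_i$ and put $\ell_i(x)=c_i(x)w_{i0}$. For $\alpha\in(0,1)$, define
$$U(x)=\sum_{i,j}\ell_i(x)\ell_j(x)\,\frac{\lambda_i\lambda_j^\alpha-\lambda_j\lambda_i^\alpha}{(1-\alpha)(\lambda_i-\lambda_j)},\qquad \rho_\alpha=\sum_ip_i\lambda_i^\alpha .$$
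The fraction is read as $\lambda_i^\alpha$ when $\lambda_i=\lambda_j$.

**Proposition 4** (An optimal test between two moment classes). For $\tau\in\mathbb R$, choose $\mathsf H_Q$ when $\prod_kU(X_k)>e^{n\alpha\tau}$, and $\mathsf H_P$ otherwise. For every $n$, the worst-case error probabilities under $\mathsf H_P$ and $\mathsf H_Q$ are at most $e^{-nE_P}$ and $e^{-nE_Q}$, where
$$E_P=\alpha\tau-\log\rho_\alpha,\qquad E_Q=-(1-\alpha)\tau-\log\rho_\alpha .$$
Suppose that $\Delta\ne0$ and $\tau=\frac{d}{d\alpha}\log\rho_\alpha$. Then every sequence of tests with worst-case error at most $e^{-nE_P}$ under $\mathsf H_P$ has worst-case error at least $e^{-nE_Q-o(n)}$ under $\mathsf H_Q$.

## A Detailed Proofs

We repeatedly use the fact that two positive semidefinite quadratic forms can be diagonalized in a common basis.

### A.1 Proof of Lemma 1

Let $M_s=(1-s)P+sQ$, with density $m_s$. For any statistic with mean difference $\Delta$,
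$$\mathrm{Cov}_{M_s}[\phi]=(1-s)\mathrm{Cov}_P[\phi]+s\,\mathrm{Cov}_Q[\phi]+s(1-s)\Delta\Delta^\top. \tag{7}$$
For the statistic in Definition 2, this is at most $C_s$. By the Cauchy–Schwarz inequality, every $a\in\mathbb R^d$ satisfies
$$(a^\top\Delta)^2=\Big(\int a^\top(\phi-\mathbb E_{M_s}[\phi])\,\frac{q-p}{m_s}\,dM_s\Big)^2\le\chi^2_s(Q\|P)\;a^\top C_sa. \qquad\blacksquare$$

### A.2 Proof of Theorem 1

Necessity is Lemma 1. Assume (1) for all $s\in(0,1)$. If $P=Q$, then $\Delta=0$ and a constant statistic works. Otherwise $0<\chi_s^2<\infty$, and we define the bounded function
$$\psi_s=\frac{q-p}{\chi^2_s\,m_s}.$$
It satisfies $\mathbb E_Q[\psi_s]-\mathbb E_P[\psi_s]=1$ and $\mathrm{Var}_{M_s}[\psi_s]=1/\chi_s^2$. By (7), condition (1) therefore says that for all $a$,
$$(a^\top\Delta)^2\big((1-s)\mathrm{Var}_P[\psi_s]+s\,\mathrm{Var}_Q[\psi_s]\big)\le a^\top\big((1-s)\Sigma_P+s\Sigma_Q\big)a. \tag{8}$$

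Let $\mathcal S$ be the set of pairs of symmetric matrices $(S_P,S_Q)$ for which some $\phi$ satisfies
$$\mathbb E_Q[\phi]-\mathbb E_P[\phi]=\Delta,\qquad \mathrm{Cov}_P[\phi]\preceq S_P,\qquad \mathrm{Cov}_Q[\phi]\preceq S_Q .$$
Since $\phi$ can be shifted by a constant, it suffices to show that $(\Sigma_P,\Sigma_Q)\in\mathcal S$.

The set $\mathcal S$ is nonempty, by taking $\phi=\psi_{1/2}\Delta$. It is convex because variances are convex in $\phi$. It is also closed. Indeed, along a convergent sequence in $\mathcal S$, the statistics normalized by $\mathbb E_P[\phi]=0$ are bounded in $L^2(P+Q)$. A weak limit point has the same means, and variances are weakly lower semicontinuous.

Suppose that $(\Sigma_P,\Sigma_Q)\notin\mathcal S$. Then some symmetric matrices $G_P,G_Q$ satisfy
$$\operatorname{tr}(G_P\Sigma_P+G_Q\Sigma_Q)<\inf_{\mathcal S}\operatorname{tr}(G_PS_P+G_QS_Q). \tag{9}$$
Both are positive semidefinite, because $\mathcal S$ is closed upward. Adding a small multiple of the identity to both preserves (9), so we may assume that they are positive definite. Then there are a basis $a_1,\dots,a_d$ and numbers $s_j\in(0,1)$ with
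$$G_P=\sum_j(1-s_j)a_ja_j^\top,\qquad G_Q=\sum_js_ja_ja_j^\top.$$
Define $\phi$ by $a_j^\top\phi=(a_j^\top\Delta)\psi_{s_j}$ for all $j$. Its mean difference is $\Delta$. Summing (8) over the pairs $(a_j,s_j)$ gives
$$\operatorname{tr}\big(G_P\mathrm{Cov}_P[\phi]+G_Q\mathrm{Cov}_Q[\phi]\big)\le\operatorname{tr}(G_P\Sigma_P+G_Q\Sigma_Q),$$
which contradicts (9). Neither this proof nor that of Lemma 1 inverts a covariance matrix. ∎

### A.3 Proof of Lemma 2

For $p_i>0$, define $\phi(i)$ by $(1,\phi(i))=w_i/w_{i0}$. The terms of (2) with $p_i=0$ are positive semidefinite and vanish in the zeroth row and column. So $P^*$ and $Q^*$ have mass one, the means are correct, and the covariances are at most $\Sigma_P$ and $\Sigma_Q$.

The vectors $A^{-1/2}w_i$ form an orthonormal eigenbasis of $A^{-1/2}BA^{-1/2}$, with eigenvalues $\lambda_i$. This gives (3). By (2),
$$\sum_ip_if_s(\lambda_i)=e_0^\top(B-A)\big((1-s)A+sB\big)^{-1}(B-A)e_0,$$
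where $e_0=(1,0,\dots,0)$. Here $(B-A)e_0=(0,\Delta)$. By the Schur complement formula, the lower right block of the inverse is $C_s^{-1}$. So the sum equals $h(s)$. ∎

### A.4 Three Lemmas on Matrices

In this subsection, $A$ and $B$ are arbitrary positive definite $n\times n$ matrices, indexed from $0$. A *decomposition* is a finite family of vectors $u_k$ and numbers $t_k>0$ with
$$A=\sum_ku_ku_k^\top,\qquad B=\sum_kt_ku_ku_k^\top.$$
Its *cost* is $\sum_ku_{k0}^2f(t_k)$. Let $F(A,B)$ be the infimum of the cost. Let $S(A,B)$ be the cost of the decomposition (2). It is given by the matrix formula in (3), so it is continuous.

A pair of symmetric matrices $(X,Y)$ is *admissible* if
$$u^\top(X+tY)u\le u_0^2f(t)\qquad\text{for all }u\in\mathbb R^n,\ t>0.$$

**Lemma 3** (Duality). The function $F$ is finite, convex and continuous, and
$$F(A,B)=\max\{\operatorname{tr}(XA+YB):(X,Y)\text{ admissible}\}.$$
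The value of $F$ does not change if we require $u_{k0}\ne0$ for all $k$.

*Proof.* By Jensen's inequality,
$$A_{00}\,f(B_{00}/A_{00})\le F(A,B)\le S(A,B). \tag{10}$$
Decompositions can be scaled and concatenated, so $F$ is positively homogeneous and subadditive. It is therefore convex and continuous on the open cone of positive definite pairs.

Let $(X,Y)$ be a subgradient of $F$ at $(A,B)$. Homogeneity gives $F(A,B)=\operatorname{tr}(XA+YB)$. Moreover,
$$u^\top(X+tY)u\le F(A+uu^\top,B+tuu^\top)-F(A,B)\le u_0^2f(t),$$
so $(X,Y)$ is admissible. Conversely, summing the admissibility inequality over a decomposition shows that every admissible pair has value at most $F(A,B)$.

Let $F_+\ge F$ be the restricted infimum, which is also convex. In a given decomposition, replace each vector $(0,z)$ by the two vectors $(\pm\eta,z)/\sqrt2$, with the same $t$. This changes $A$, $B$ and the cost by $O(\eta^2)$. So $F_+$ is finite on a dense convex subset of the open cone. It is therefore finite and continuous on the whole cone. Letting $\eta\to0$ gives $F_+\le F$. ∎

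**Lemma 4** (Chord matrices). Suppose that the tuple $\lambda$ in (2) is regular. If $N_\lambda(t)\succeq0$ for all $t>0$, then $F(A,B)=S(A,B)$. The converse holds if $w_{i0}\ne0$ for all $i$.

*Proof.* Write $u=\sum_ic_iw_i$ and put $\ell_i(u)=c_iw_{i0}$, so that $\sum_i\ell_i(u)=u_0$. Define $(X,Y)$ by
$$u^\top(X+tY)u=\sum_{i,j}\ell_i(u)\ell_j(u)L_{ij}(t).$$
Then
$$u_0^2f(t)-u^\top(X+tY)u=\ell(u)^\top N_\lambda(t)\,\ell(u). \tag{11}$$
If $N_\lambda(t)\succeq0$ for all $t$, this pair is admissible. Its value is
$$\sum_iw_i^\top(X+\lambda_iY)w_i=\sum_iw_{i0}^2L_{ii}(\lambda_i)=S(A,B).$$
Hence $F(A,B)=S(A,B)$ by Lemma 3.

Conversely, suppose that $F(A,B)=S(A,B)$. Take an optimal admissible pair and put $R(t)=f(t)e_0e_0^\top-X-tY\succeq0$. Then
$$\sum_iw_i^\top R(\lambda_i)w_i=S(A,B)-F(A,B)=0,$$
so $R(\lambda_i)w_i=0$ for each $i$. Let $v_i=w_i/w_{i0}$. The function $v_i^\top R(t)v_j$ is $f(t)$ minus an affine function, and it vanishes at $\lambda_i$ and $\lambda_j$. For $i\ne j$, that affine function is therefore $L_{ij}$. For $i=j$, it supports $f$ at $\lambda_i$, so it is $L_{ii}$. Thus $N_\lambda(t)=(v_i^\top R(t)v_j)_{i,j}\succeq0$. ∎

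**Lemma 5** (Matrix convexity). For a convex $f$, the following are equivalent.

(i) $f$ is matrix convex of order $n$.

(ii) $N_\lambda(t)\succeq0$ for all regular $n$-tuples $\lambda$ and all $t>0$.

(iii) $F(A,B)=S(A,B)$ for all positive definite $n\times n$ matrices $A,B$.

(iv) $F(I,T)=S(I,T)$ for all positive definite $n\times n$ matrices $T$.

*Proof.* Assume (ii). Lemma 4 gives (iii) when $\lambda$ is regular. A convex function has at most countably many points of non-differentiability, so perturbing $\lambda$ and using continuity gives (iii) in general. Clearly (iii) implies (iv).

Under (iv), the function $T\mapsto f(T)_{00}=F(I,T)$ is convex. Conjugating by orthogonal matrices gives (i).

The implication from (i) to (ii) is Heinävaara's extension [11] of a theorem of Kraus [14]. We include a proof along the lines of [12]. Averaging $f(\cdot+y)$ against a smooth density on $[0,\varepsilon]$ preserves (i), and the chord matrices of regular tuples converge as $\varepsilon\to0$. So we may assume that $f$ is smooth.

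In terms of divided differences,
$$N_\lambda(t)_{ij}=(t-\lambda_i)(t-\lambda_j)\,[\lambda_i,\lambda_j,t]f .$$
The relation $\omega(z)/\prod_i(z-\lambda_i)=\sum_ic_i/(z-\lambda_i)$ is a bijection between real polynomials $\omega$ of degree less than $n$ and vectors $c\in\mathbb R^n$. Under this bijection,
$$\sum_{i,j}c_ic_j\,[\lambda_i,\lambda_j,t]f=[\lambda_0,\lambda_0,\dots,\lambda_{n-1},\lambda_{n-1},t](f\omega^2). \tag{12}$$
Indeed, for polynomial $f$ both sides equal
$$\frac1{2\pi \mathrm i}\oint\frac{f(z)\,\omega(z)^2}{(z-t)\prod_i(z-\lambda_i)^2}\,dz,$$
and the general case follows by Hermite interpolation. It remains to show that (12) is nonnegative.

Let $\Lambda=\operatorname{diag}(\lambda)$. The second derivative formula for matrix functions [4] and (i) give, for symmetric $H$,
$$0\le\frac12\frac{d^2}{dx^2}\Big|_{x=0}v^\top f(\Lambda+xH)v=\sum_{i,j,k}v_iH_{ik}H_{kj}v_j\,[\lambda_i,\lambda_k,\lambda_j]f .$$
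Take $v=(\eta,1,\dots,1)$, $H_{00}=c_0/\eta$, $H_{0j}=H_{j0}=c_j$ for $j\ge1$, and all other entries of $H$ zero. The terms with $k\ne0$ are $O(\eta^2)$. Letting $\eta\to0$ shows that (12) is nonnegative at $t=\lambda_0$.

Now fix $\omega$ and let all $\lambda_i$ tend to a common point. This gives $(f\omega^2)^{(2n)}\ge0$ on $(0,\infty)$. By the mean value theorem for divided differences, (12) is nonnegative for all $\lambda$ and $t$. ∎

### A.5 Proof of Theorem 2

Let $A,B$ be the moment matrices of $\mathcal M$. As in the proof of Lemma 2, a decomposition defines a compatible pair on $\{k:u_{k0}\ne0\}$ by
$$P(k)=u_{k0}^2,\qquad Q(k)=t_ku_{k0}^2,\qquad(1,\phi(k))=u_k/u_{k0}.$$
Its divergence is the cost of the decomposition. Hence $\underline D_f(\mathcal M)\le F(A,B)$.

Take an optimal admissible pair $(X,Y)$ from Lemma 3, and define
$$g(t)=\sup_{x\in\mathbb R^d}(1,x)^\top(X+tY)(1,x)\ \le\ f(t).$$
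We claim that $g$ has the form (4). Use admissibility with $u_0=0$, and let $t\to0$ and $t\to\infty$. This shows that the lower right blocks of $X$ and $Y$ are negative semidefinite. In linear coordinates $y$ that diagonalize both blocks, suitably scaled,
$$(1,x)^\top(X+tY)(1,x)=X_{00}+tY_{00}+\sum_{j=1}^d\big(2\beta_j(t)y_j-\epsilon_j(1-s_j+s_jt)y_j^2\big).$$
Here each $\beta_j$ is affine, $s_j\in[0,1]$ and $\epsilon_j\in\{0,1\}$.

If $\epsilon_j=0$, finiteness of $g$ forces $\beta_j=0$. If $\epsilon_j=1$, the supremum over $y_j$ is $\beta_j(t)^2/(1-s_j+s_jt)$. Write $\beta_j$ as a linear combination of $t-1$ and $1-s_j+s_jt$. The supremum is then an affine function plus a nonnegative multiple of $f_{s_j}$. This proves the claim.

For every $i$ we have $w_i^\top(X+\lambda_iY)w_i\le p_ig(\lambda_i)$. This follows from the definition of $g$ when $p_i>0$, and from admissibility when $p_i=0$. Summing, and using Lemmas 2 and 1,
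$$F(A,B)\le\sum_ip_ig(\lambda_i)=a+b+\sum_jc_jh(s_j)\le\underline D_g(\mathcal M)\le\underline D_f(\mathcal M)\le F(A,B).$$
So equality holds throughout. In particular, for every convex $f$,
$$\underline D_f(\mathcal M)=F(A,B). \tag{13}$$

If $\tilde g\le f$ is any operator convex function, then (13) and Lemma 5, applied to $\tilde g$, give
$$\sum_ip_i\tilde g(\lambda_i)=\underline D_{\tilde g}(\mathcal M)\le\underline D_f(\mathcal M).$$
Thus $g$ attains the maximum.

Finally, by Lemma 3 we may restrict to decompositions with all $u_{k0}\ne0$. These give exactly the prescribed covariances. Passing to the laws of $\phi$ on $\mathbb R^d$ preserves the moments and does not increase the divergence. ∎

### A.6 Proof of Proposition 1

Assume $\Delta\ne0$, since otherwise all the values are zero. Let $\alpha\ge2$. If the divergence is finite, then $Q\ll P$. With $r=dQ/dP$, Jensen's inequality and Lemma 1 give
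$$\mathbb E_P[r^\alpha]=\mathbb E_Q[r^{\alpha-1}]\ge(\mathbb E_Q[r])^{\alpha-1}\ge(1+h(0))^{\alpha-1}.$$
For equality, let $Q$ be the point mass at $\mu_Q$. Let $P$ put mass $1/(1+h(0))$ at $\mu_Q$ and the rest at $\mu_P-\Delta/h(0)$. Then $P$ has mean $\mu_P$ and covariance $\Delta\Delta^\top/h(0)\preceq\Sigma_P$. The case $\alpha\le-1$ follows by exchanging $P$ with $Q$ and $\alpha$ with $1-\alpha$.

For total variation, note that $s(q-p)\le m_s$ and $(1-s)(p-q)\le m_s$. Hence
$$s(1-s)\frac{(q-p)^2}{m_s}\le(1-s)(q-p)_++s(p-q)_+ .$$
Integrating and using Lemma 1 gives $TV(Q\|P)\ge v:=\max_ss(1-s)h(s)$.

By the Sherman–Morrison formula, $s(1-s)h(s)=y(s)/(1+y(s))$, where
$$y(s)=\max_{a\ne0}\frac{(a^\top\Delta)^2}{a^\top\Sigma_Pa/s+a^\top\Sigma_Qa/(1-s)} .$$
Minimizing the denominator over $s$ gives $\max_sy(s)=\kappa^2$. So $v=\kappa^2/(1+\kappa^2)<1$.

The pair $P=(v,1-v,0)$, $Q=(0,1-v,v)$ has total variation distance $v$ and $\chi_s^2=v/(s(1-s))\ge h(s)$. By Theorem 1 it is compatible. ∎

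### A.7 Proof of Theorem 3

Assume condition 1, and let $\lambda$ be as in condition 2. Choose $p_i>0$ with $\sum_ip_i=\sum_ip_i\lambda_i=1$, and choose affinely independent points $x_0,\dots,x_d\in\mathbb R^d$. With $w_i=\sqrt{p_i}\,(1,x_i)$, formula (2) defines moment data. By (13), $F(A,B)=S(A,B)$. Lemma 4 then gives $N_\lambda(t)\succeq0$ for all $t$.

Assume condition 2, and take any moment data, written as in (2). Perturb the $w_i$ slightly so that all $p_i>0$ and $\sum_ip_i=1$. Rescale $\lambda$ so that $\sum_ip_i\lambda_i=1$. Within this hyperplane, the non-regular tuples lie in countably many proper affine subspaces. So a further small perturbation makes $\lambda$ regular.

The entries of $\lambda$ are now distinct and have weighted average 1, so $\min_i\lambda_i<1<\max_i\lambda_i$. Lemma 4 gives $F=S$ for the perturbed data. Continuity and (13) give condition 1. ∎

### A.8 Proof of Corollary 1

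The first implication follows from Lemma 5. The second is trivial for $d=1$. For $d\ge2$, every regular $d$-tuple extends to a regular $(d+1)$-tuple with entries on both sides of 1. Its chord matrix is a principal submatrix of the larger one, so it is positive semidefinite. Now apply Lemma 5 with $n=d$. ∎

### A.9 Proof of Theorem 4

*Part 1.* Let $A_k,B_k$ be the moment matrices of $\mathcal M_k$. Applying (13) to $f(c\,\cdot)$ gives
$$(T_kf)(c)=F(A_k,cB_k),$$
which is convex in $c$. Let $p_i,\lambda_i$ describe the canonical pair of $\mathcal M_k$. By (10),
$$f(c)\le(T_kf)(c)\le\tilde f_k(c):=\sum_ip_if(c\lambda_i)=S(A_k,cB_k). \tag{14}$$
Since $\sum_ip_i=\sum_ip_i\lambda_i=1$, the functions $T_kf$ and $f$ have the same limit at $0$ and the same slope at infinity.

Take a sequentially compatible pair. Let $P_{<n}$ and $Q_{<n}$ be the laws of the first $n-1$ coordinates, with densities $p$ and $q$. We compute $D_f(Q\|P)$ by conditioning on the history $z$.

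For almost every $z$ with $p(z),q(z)>0$, the conditional laws $(P_z,Q_z)$ of $Z_n$ are compatible with $\mathcal M_n$. With $c=q(z)/p(z)$, this history contributes
$$p(z)\,D_{f(c\,\cdot)}(Q_z\|P_z)\ge p(z)\,(T_nf)(c).$$
A history where one density vanishes contributes the boundary value in Definition 1, which is the same for $f$ and $T_nf$. Hence
$$D_f(Q\|P)\ge D_{T_nf}(Q_{<n}\|P_{<n}),$$
and the lower bound follows by induction.

For the upper bound, we show by induction that the value is approached by pairs on finite spaces whose likelihood ratios are positive and finite. For $n=1$ this is (13). For general $n$, choose such a pair for the first $n-1$ steps that is within $\varepsilon$ of optimal for $T_nf$. To each history, with ratio $c$, attach a finite pair from (13) that is within $\varepsilon$ of optimal for $f(c\,\cdot)$ and $\mathcal M_n$. The resulting pair is sequentially compatible and has divergence at most $(T_1\cdots T_nf)(1)+2\varepsilon$.

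*Part 2.* Let $f$ be matrix convex of order $d+1$. Lemma 5 gives $T_kf=\tilde f_k$, and $\tilde f_k$ is again matrix convex of order $d+1$. Iterating gives the divergence between the product measures.

Conversely, suppose that the product formula holds for $n=2$ and all data. By Lemma 2 and (14),
$$D_{\tilde f_2}(Q_1^*\|P_1^*)=(T_1T_2f)(1)\le D_{T_2f}(Q_1^*\|P_1^*)\le D_{\tilde f_2}(Q_1^*\|P_1^*).$$
So $T_2f=\tilde f_2$ at every likelihood ratio that has positive mass under $P_1^*$. Every $c>0$ is such a ratio for some $\mathcal M_1$. For $c=1$, take $A_1=B_1$. For $c\ne1$, use the construction at the start of Section A.7 with a tuple that contains $c$ and a point on the other side of 1.

Thus $F(A,cB)=S(A,cB)$ for all moment matrices $A,B$ and all $c>0$. The identity is a moment matrix, and every positive definite matrix is a positive multiple of one. This gives condition (iv) of Lemma 5 for matrices of size $d+1$. ∎

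### A.10 Proof of Proposition 2

Suppose that $K$ exists. We may assume $P'\ne Q'$. Apply $K$ to the function $\psi_s$ of Section A.2 for the pair $(P',Q')$. The result has mean difference 1. By (7), its variance under $M_s$ is at most $1/\chi^2_s(Q'\|P')$. Lemma 1 now gives (6).

Conversely, assume (6). Let $E$ be a finite-dimensional subspace of $L^2(P'+Q')$, and let the coordinates of $\phi'$ form a basis of $E$. By Lemma 1 and (6), the means and covariances of $\phi'$ satisfy (1) for the pair $(P,Q)$. Theorem 1 supplies a statistic $\phi$, and the map $K_E(a^\top\phi')=a^\top\phi$ has the required properties on $E$.

Set $K_E\xi=0$ for $\xi\notin E$. Then $\|K_E\xi\|_{L^2(P+Q)}\le\|\xi\|_{L^2(P'+Q')}$ for all $\xi$. Order the subspaces by inclusion. By weak compactness and Tychonoff's theorem, a subnet of $(K_E)$ converges weakly at every $\xi$. Its limit $K$ is linear and preserves both means. The variance bounds follow from weak lower semicontinuity. ∎

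### A.11 Proof of Proposition 3

On $\{1,2,3,*\}$, let $P_i$ be uniform on $\{i,*\}$. Prescribe as means $\mu_i$ the vertices of an equilateral triangle of side 2, and take all covariance bounds equal to the identity.

A statistic with these means is determined by $c=\phi(*)$, through $\phi(i)=2\mu_i-c$. Its covariance under $P_i$ is $(c-\mu_i)(c-\mu_i)^\top$. So the data is realized if and only if some $c$ is within distance 1 of all three vertices. This is impossible, because the smallest disc containing the triangle has radius $2/\sqrt3$.

After projection onto any unit vector, the three means lie in an interval of length at most 2. Its midpoint is a valid choice of $c$. ∎

### A.12 Proof of Proposition 4

Take $f(t)=-t^\alpha$, which is operator convex. Its chords can be written as
$$L_{ij}(t)=-(1-\alpha)U_{ij}-\alpha V_{ij}t .$$
Here $U_{ij}$ is the fraction in the definition of $U$, and $V_{ij}=(\lambda_i^\alpha-\lambda_j^\alpha)/(\alpha(\lambda_i-\lambda_j))$, read as $\lambda_i^{\alpha-1}$ when $\lambda_i=\lambda_j$. By Lemma 5, $N_\lambda(t)\succeq0$. By continuity, this also holds when some $\lambda_i$ coincide.

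Define quadratic forms on $\mathbb R^{d+1}$ by
$$\mathcal U(u)=\sum_{i,j}\ell_i(u)\ell_j(u)U_{ij},\qquad \mathcal V(u)=\sum_{i,j}\ell_i(u)\ell_j(u)V_{ij}.$$
Identity (11) gives
$$(1-\alpha)\,\mathcal U(u)+\alpha t\,\mathcal V(u)\ge t^\alpha u_0^2\qquad\text{for all }u\text{ and }t>0.$$
Letting $t\to0$ and $t\to\infty$ shows that both forms are positive semidefinite. It also shows that $U(x)=\mathcal U(1,x)$ and $V(x):=\mathcal V(1,x)$ are strictly positive. Taking $t=U(x)/V(x)$ gives
$$U(x)^{1-\alpha}V(x)^\alpha\ge1. \tag{15}$$

Under $\mathsf H_P$, the conditional second moment matrix of $(1,X_k)$ is at most $A$. Hence the conditional mean of $U(X_k)$ is at most $\sum_i\mathcal U(w_i)=\rho_\alpha$. In the same way, under $\mathsf H_Q$ the conditional mean of $V(X_k)$ is at most $\sum_i\lambda_i\mathcal V(w_i)=\rho_\alpha$.

Markov's inequality bounds the error under $\mathsf H_P$ by $\rho_\alpha^ne^{-n\alpha\tau}$. If the test chooses $\mathsf H_P$, then (15) gives $\prod_kV(X_k)\ge e^{-n(1-\alpha)\tau}$. So the error under $\mathsf H_Q$ is at most $\rho_\alpha^ne^{n(1-\alpha)\tau}$.

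For optimality, let $R_\alpha(i)=p_i\lambda_i^\alpha/\rho_\alpha$. At the stated value of $\tau$,
$$E_P=KL(R_\alpha\|P^*),\qquad E_Q=KL(R_\alpha\|Q^*).$$
The distributions $P^*$ and $Q^*$ are distinct and have the same finite support. For i.i.d. samples from such a pair, the Hoeffding–Blahut theorem [6, 13] states that error at most $e^{-nKL(R_\alpha\|P^*)}$ under $P^*$ forces error at least $e^{-nKL(R_\alpha\|Q^*)-o(n)}$ under $Q^*$. By Lemma 2, the images of these samples under $\phi$ satisfy $\mathsf H_P$ and $\mathsf H_Q$ respectively. The lower bound therefore applies to every test between the two hypotheses. ∎
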